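# The Communication Complexity of Bayesian Inference in the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many bits must be communicated to draw one sample from a posterior distribution, in the worst case over the prior. The setting is Gaussian linear regression in dimension $d$, with $N=nk$ observations stored on $k$ machines and $n\ge d$. Point estimation takes about $kd$ bits. For isotropic covariates, a posterior draw takes about $kd^2\min\{1,d^{3/2}/N\}$ bits when $N\lesssim d^2/\log d$, and about $kd$ bits above this threshold. The lower bound covers all interactive protocols with unlimited local computation. The upper bound comes from a randomized surrogate likelihood and requires no regularity of the prior. We also determine the cost of constructing an accurate surrogate for the whole likelihood. When the covariate covariance is unknown and $N$ is polynomially smaller than $d^3$, a communication-efficient surrogate exists if and only if $n\gtrsim d^2$.

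## 1 Introduction

How much must be communicated in order to apply Bayes' rule? For point estimation the corresponding question is well understood. With $k$ machines and a $d$-dimensional parameter, about $kd$ bits are necessary and sufficient in regular problems (Zhang et al., 2013; Garg et al., 2014; Braverman et al., 2016). A posterior, however, depends on the shape of the likelihood, and even in a linear model that shape is described by about $d^2$ numbers per machine.

Jordan, Lee and Yang (2016) proposed that these numbers need not be sent. Their communication-efficient surrogate likelihood (CSL) combines the global gradient with the higher derivatives available on one machine. Related constructions are used for optimization and estimation (Shamir et al., 2014; Wang et al., 2017; Fan et al., 2023). Jordan et al. showed that the surrogate also gives an accurate posterior when $d$ is fixed. They asked for methods for high-dimensional Bayesian inference, and for a sharp lower bound on the local sample size $n$.

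Existing approaches to distributed sampling combine local posteriors (Neiswanger et al., 2014; Scott et al., 2016) or have guarantees under log-concavity (Vono et al., 2022). Gaussian approximations are available for smooth priors when $N\gg d^2$ (Katsevich, 2023). Known lower bounds concern other tasks or restricted algorithms. They include bounds for worst-case linear algebra (Vempala et al., 2020), correlation detection and tensor problems (Dagan and Shamir, 2018; Dudeja and Hsu, 2024), subsampling Markov chains (Johndrow et al., 2020), and first-order or low-degree estimators (Celentano et al., 2020; Fu et al., 2026). To our knowledge, the cost of posterior sampling under a general prior has not been determined in a high-dimensional regression model.

In this paper we determine it for the Gaussian linear model with isotropic covariates. Up to logarithmic factors, there are three regimes.

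| Total sample size | Bits for one posterior draw |
|---|---|
| $d\lesssim N\lesssim d^{3/2}$ | $kd^2$ |
| $d^{3/2}\lesssim N\lesssim d^2/\log d$ | $kd^{7/2}/N$ |
| $N\gtrsim d^2/\log d$ | $kd$ |

In the first regime, nothing is substantially better than sending all the sufficient statistics. This is so even though the data are i.i.d., the likelihood is well conditioned, and the prior is known in advance. In the second regime, no accurate surrogate likelihood can be built with the stated number of bits. Nevertheless, one can build a random surrogate whose posterior is correct on average, which is all that sampling requires.

We also answer the question about $n$ for surrogate likelihoods in this model. CSL is accurate for every prior when $n\gtrsim d^2$. Below that size, and with the covariate covariance unknown, no communication-efficient surrogate exists unless $N$ is about $d^3$ or larger.

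Several of our tools have precedents. The bias correction in our surrogate is the penalty method of Ceperley and Dewing (1999), and the noisy Hessians are sent using the sampling lemma of Braverman and Rao (2014). Controlling the overlap of two posterior draws by a small perturbation is standard (Barbier and Macris, 2019). Here the observation noise supplies the perturbation, which gives a bound for every prior at every noise level. The hard prior is a random constellation near the critical density (Poltyrev, 1994; Ingber et al., 2013). The lower bound is in the spirit of set disjointness under product distributions (Babai et al., 1986), and uses reverse hypercontractivity as in the converses of Liu et al. (2020).

Section 2 formulates the problem and explains the exponents informally. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

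## 2 Background and problem formulation

### 2.1 Linear models with distributed data

The parameter $\theta^*$ is drawn from a prior $\pi$ on $\Theta=[-N,N]^d$. The prior is otherwise arbitrary; boundedness lets us represent numbers with $O(\log N)$ bits. Machine $\mathcal M_j$ stores $X_j\in\mathbb R^{n\times d}$ and
$$y_j=X_j\theta^*+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N(0,I_n),\qquad j=1,\dots,k .$$
The parameter, designs and noise vectors are independent. We write $D$ for the full dataset and $X$ for the stacked design.

**Assumption A (Design):** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\frac23I\preceq\Sigma\preceq\frac32I$.

**Assumption B (Sample sizes):** We have $k\ge2$, $n\ge d\ge C_0$ and $C_0d\le N\le e^{\sqrt d}$, for a sufficiently large constant $C_0$.

Constants $c,C,C_0$ may depend on the target accuracy $\eta$ and on nothing else. Limits are taken as $d\to\infty$, uniformly in $n,k,\pi$, and "with high probability" means with probability $1-o(1)$.

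In a *$B$-bit protocol*, the machines write at most $B$ bits on a shared blackboard, in any number of rounds. The board and the public coins determine who writes next. Each bit is a measurable function of the board, the coins and the writer's data. At the end, $\mathcal M_1$ produces an output from the board, the coins and its own data. Once the coins are fixed, a protocol is a binary tree. The datasets that reach a given node form a *rectangle*, that is, a product of $k$ sets.

We study two costs.

- The **sampling cost** $\mathsf S_\eta$ is the least $B$ such that, when $\Sigma=I$, every prior has a $B$-bit protocol whose output $\widetilde\theta$ satisfies
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\widetilde\theta\mid D),\ \pi(\cdot\mid D)\big)\le\eta. \tag{1}$$
- The **likelihood cost** $\mathsf L_\eta$ is the least $B$ for which a single $B$-bit protocol outputs a surrogate likelihood with the following property. For every prior and every $\Sigma$ in Assumption A, the surrogate posterior is within expected total variation distance $\eta$ of the true posterior.

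The left side of (1) is the distance between the laws of $(D,\widetilde\theta)$ and $(D,\theta^*)$. Sampling from a surrogate posterior shows that $\mathsf S_\eta\le\mathsf L_\eta$.

We work with the rescaled parameter $u=\sqrt N\theta$, and keep the symbol $\pi$ for its prior. Let $H_j=X_j^TX_j/n$ and $H=k^{-1}\sum_jH_j$, and let $\widehat u$ be the rescaled least-squares estimator. The posterior is
$$\rho(du)\propto e^{-\ell(u)}\pi(du),\qquad \ell(u)=\tfrac12(u-\widehat u)^TH(u-\widehat u).$$
Given $(X,u^*)$, the error $z=\widehat u-u^*$ has law $\mathcal N(0,H^{-1})$.

With high probability, $\frac12I\preceq H\preceq2I$. Then $O(\log N)$ steps of gradient descent, costing $O(kd\log^2N)$ bits, produce a public point $\bar u$ with $\|\bar u-\widehat u\|\le1/d$. All our protocols begin with this step. The ball $\mathbb B=\{u:\|u-\bar u\|\le3\sqrt d\}$ satisfies $\mathbb E\rho(\mathbb B^c)=\mathbb P(u^*\notin\mathbb B)=o(1)$. We write $\rho^\circ=\rho(\cdot\mid\mathbb B)$.

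### 2.2 Randomized surrogate likelihoods

The arguments in this subsection are heuristic. With center $c$, CSL replaces $\ell$ by
$$\langle\nabla\ell(c),u-c\rangle+\tfrac12(u-c)^TH_1(u-c). \tag{2}$$
In a typical direction, at distance $\sqrt d$ from $c$, its error has size $\|H_1-H\|_F\approx d/\sqrt n$. This suggests the requirement $n\gg d^2$.

Suppose instead that $\mathcal M_1$ receives $\widetilde H=H-2\tau G$, where $G$ has i.i.d. standard normal entries. This costs about $d^2/(n\tau^2)$ bits. Define
$$\widetilde\ell(u)=\langle\nabla\ell(c),u-c\rangle+\tfrac12(u-c)^T\widetilde H(u-c)+\tfrac{\tau^2}2\|u-c\|^4. \tag{3}$$
With $v=u-c$, we have $e^{-\widetilde\ell(u)}=e^{\ell(c)-\ell(u)}\xi(u)$, where
$$\xi(u)=e^{\tau v^TGv-\tau^2\|v\|^4/2},\qquad \mathbb E\xi(u)=1,\qquad \mathbb E\,\xi(u_1)\xi(u_2)=e^{\tau^2\langle v_1,v_2\rangle^2}. \tag{4}$$

The surrogate likelihood is therefore unbiased. A draw from its posterior is accurate if its normalizing constant concentrates. By (4), this depends on the overlap $\langle v_1,v_2\rangle$ of two posterior draws. We show that, for every prior and a suitable center, the overlap is at most of order $d^{3/4}$. This permits $\tau\approx d^{-3/4}$, at a cost of $d^{7/2}/n$ bits.

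For the converse, note that a posterior draw $u$ favors directions of low curvature. The unit vector $\omega$ along $u-\widehat u$ has $\|X\omega\|^2\approx N-d$, whereas a fixed unit vector gives $N\pm O(\sqrt N)$. A sparse random prior forces the sampler to choose $\omega$ from an unstructured list. The chosen direction must be atypical for both halves of the machines at once, and finding one is expensive.

## 3 Main results and their consequences

### 3.1 Communication cost of posterior sampling

**Theorem 3.1.** *Fix $\eta\in(0,1)$ and suppose that Assumption B holds.*

*(a) If $N\le cd^2/\log d$, then*
$$c\,kd^2\min\Big\{1,\frac{d^{3/2}}N\Big\}\ \le\ \mathsf S_\eta\ \le\ C\,kd^2\min\Big\{1,\frac{d^{3/2}}N\Big\}\log^2N .$$
*The lower bound holds for a prior that is uniform on a finite set.*

*(b) If $N\ge Cd^2/\log d$, then $c\,kd\le\mathsf S_\eta\le C\,kd\log^2N$.*

Thus Bayesian inference can cost $d$ times as much as estimation, up to logarithms. The lower bound applies to every distributed Markov chain, whatever its local steps, and it holds even for $\eta=0.99$. The last transition is abrupt: multiplying $N$ by a constant near $d^2/\log d$ lowers the cost from about $kd^{3/2}$ to about $kd$.

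### 3.2 A sampler for arbitrary priors

The upper bound in the middle regime comes from the following algorithm. Let $\epsilon$ be a small multiple of $\eta$, and let $C_1,C_2$ be large absolute constants. Set
$$V=\frac{C_1d^{3/2}}{\epsilon^2},\qquad t=\log d,\qquad \tau^2=\frac{\epsilon^2}{Vt},\qquad T=\lceil\log_29d\rceil,$$
$$\beta_r=\max\{9d\,2^{-r},\,C_2\sqrt{Vt}\},\qquad \lambda_r=\sqrt{(\tau^2\beta_r^2+t)/V}.$$

**Algorithm 1 (Randomized surrogate sampling).** Set $c_0=\bar u$. For $r=0,\dots,T$:

1. Send $\mathcal M_1$ the gradient $\nabla\ell(c_r)$ and a fresh noisy Hessian $\widetilde H$. Form the surrogate $\widetilde\ell_r$ in (3) with center $c_r$.
2. If $r<T$, broadcast $c_{r+1}=\bar u+\arg\min_a\Psi_r(a)$, where
$$\Psi_r(a)=\log\int_{\mathbb B}e^{-\widetilde\ell_r(u)-\lambda_r\langle a,u-\bar u\rangle}\pi(du)+\frac{\lambda_r}2\|a\|^2 .$$
3. If $r=T$, output a draw from the measure proportional to $e^{-\widetilde\ell_T}\pi$ on $\mathbb B$.

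The new center in Step 2 is the mean of a slightly tilted surrogate posterior. The tilt guards against small posterior components that the noise has amplified.

**Theorem 3.2.** *Fix any design with $\frac12I\preceq H\preceq2I$, and let $F^2=k^{-1}\sum_j\|H_j-H_1\|_F^2$. Under Assumption B, Algorithm 1 satisfies (1) for every prior. It can be implemented with at most*
$$C\,(kd+d^{3/2}F^2)\log^2N$$
*bits in expectation.*

Under Assumption A we have $\mathbb EF^2\le Cd^2/n$. The cost is then about $kd+d^{7/2}/n$, and no knowledge of $\Sigma$ is needed. In particular, the algorithm is communication-efficient whenever $N\ge d^{5/2}$, even if each machine has only $d$ observations.

### 3.3 Communication cost of a surrogate likelihood

**Theorem 3.3.** *Fix $0<\eta\le10^{-3}$ and suppose that Assumption B holds.*

*(a) If $n\ge Cd^2$, then $c\,kd\le\mathsf L_\eta\le C\,kd\log^2N$. The upper bound is attained by the CSL surrogate (2), centered at $\bar u$ and restricted to $\mathbb B$.*

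*(b) If $n\le cd^2$, then $c\,B^*\le\mathsf L_\eta\le C\,B^*\log^2N$, where*
$$B^*=kd+\frac{d^2\min\{N,d^2\}}n .$$
*When $N\le cd^2$, the lower bound holds even if $\Sigma=I$ is known.*

Since $B^*/(kd)=1+\min\{d,d^3/N\}$, the condition $n\gtrsim d^2$ is necessary for any communication-efficient surrogate when $N$ is polynomially smaller than $d^3$. A comparison with Theorem 3.1 shows that sampling can be cheaper than constructing a surrogate, by a factor of up to about $\sqrt d$.

## 4 Discussion

In high dimensions, estimating the parameter, sampling from the posterior and representing the likelihood have three different communication costs. Our results compute the last two for the Gaussian linear model.

They have some limitations. We count only communication, and the integrals in Algorithm 1 may be hard to compute. The hard prior is a random construction, and particular priors can be much easier. The upper bounds use the quadratic likelihood, and the error in (1) is averaged under the prior predictive law. Finally, when $\Sigma$ is unknown, our sampling bounds match for $N\le cd^2/\log d$, for $N\ge d^{5/2}$ and for $n\ge Cd^2$. The remaining range is open.

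## Appendix A. Proofs of main results

We use two elementary facts. First, let $\widehat\mu$ be a random measure of mass $Z>0$ whose expectation is a probability measure $\mu$. Since $\widehat\mu/Z-\widehat\mu$ has total variation norm $|Z-1|$,
$$\mathrm{TV}\big(\mathbb E[\widehat\mu/Z],\mu\big)\le\mathbb E|Z-1|. \tag{5}$$

Second, call the uniform law on $\mathcal U=\sqrt N\Theta$ the *flat prior*. Under it, $u^*$ is with high probability at distance at least $N^{1/4}$ from the boundary. The posterior is therefore within $o(1)$ of $\mathcal N(\widehat u,H^{-1})$ in total variation, with high probability.

We write $\phi_A$ for the density of $\mathcal N(0,A^{-1})$, and $\|\cdot\|$ for the Euclidean or operator norm. All lemmas are proved in Appendix B.

### A.1 Proof of Theorem 3.2

In the accuracy analysis below and in Appendices B.1–B.3, the constants $c,C$ are absolute.

**Communication.** Braverman and Rao (2014) prove the following. Suppose one party knows a distribution $P$ on a finite set and another knows $Q$. With public coins and $O(\mathrm{KL}(P\|Q)+\log(2/\alpha))$ expected bits, the first party obtains a draw from $P$, and the second obtains the same draw with probability at least $1-\alpha$.

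Apply this to $\mathcal M_j$ and $\mathcal M_1$, with $\alpha=N^{-3}$ and fresh coins each time. Take for $P$ and $Q$ fine finite quantizations of the laws of $H_j-2\tau\sqrt k\,G$ and $H_1-2\tau\sqrt k\,G$. Quantization does not increase divergence, so
$$\mathrm{KL}(P\|Q)\le\frac{\|H_j-H_1\|_F^2}{8k\tau^2}.$$
The average of the $k$ matrices is $\widetilde H$, up to rounding. Each round costs $O(F^2/\tau^2+kd\log N)$ expected bits, which gives the claimed total.

We round so that $\widetilde\ell_r$ changes by at most $1/d$ on $\mathbb B$ and each center moves by at most 1. Failed transmissions and overflows have total probability $o(1)$.

**Accuracy.** Define a seminorm and a set, both depending only on the data:
$$\|a\|_*=\inf\Big\{s>0:\iint e^{\langle a,u_1-u_2\rangle^2/s^2}\rho^\circ(du_1)\rho^\circ(du_2)\le2\Big\},$$
$$\mathcal S=\{u\in\mathbb B:\|u-\bar u\|_*^2\le V\}.$$

**Lemma A.1.** *For every prior, $\mathbb E\rho(\mathcal S^c)\le C\epsilon+o(1)$.*

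Fix data with $\rho(\mathcal S)\ge1/2$. Let $\bar\rho=\rho(\cdot\mid\mathcal S)$, so that $\bar\rho\le2\rho^\circ$. Let $m$ be the mean of $\bar\rho$, and write $\delta=u-m$ and $a_0=m-\bar u$. By convexity, $\|a_0\|_*\le\sqrt V$, and $\|\delta\|_*\le2\sqrt V$ on $\mathcal S$. Jensen's inequality then gives
$$\int e^{\langle a_0,\delta\rangle^2/4V}d\rho^\circ\le4,\qquad \int e^{\langle a_0,\delta\rangle^2/4V}d\bar\rho\le8,\qquad \int e^{\langle\delta_1,\delta_2\rangle^2/4V}d\bar\rho^{\otimes2}\le8. \tag{6}$$

**Lemma A.2.** *For every $b\in\mathbb R^d$ and $0\le s\le c/V$,*
$$\int e^{s\langle\delta_1-b,\,\delta_2-b\rangle^2}d\bar\rho^{\otimes2}\le e^{16s\|b\|^4}+CsV .$$

**Lemma A.3.** *Suppose $\|c_r-m\|^2\le\beta_r$. With probability at least $1-2/d$ over the noise in round $r$,*
$$\|c_{r+1}-m\|^2\le C_3\sqrt{V(\tau^2\beta_r^2+t)},$$
*where $C_3$ is an absolute constant that does not depend on $C_2$.*

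Take $C_2=4C_3$. For large $d$ we have $C_3\tau\sqrt V\le1/4$, so the bound in Lemma A.3 is at most $\beta_r/2\le\beta_{r+1}$. Also $\|c_0-m\|^2\le9d$. Hence, with high probability,
$$\|c_T-m\|^2\le C_2\sqrt{Vt}.$$

Condition on such a $c_T$. By (4) and Lemma A.2, the variance of $\int\xi\,d\bar\rho$ in the final round is at most $C\epsilon^2$. Therefore
$$\mathbb E\Big|\int\xi\,d\rho^\circ-1\Big|\le2\rho^\circ(\mathcal S^c)+C\epsilon .$$
By (5), the law of the output given the data is within $C\rho(\mathcal S^c)+C\epsilon+o(1)$ of $\rho$. This bound is trivial when $\rho(\mathcal S)<1/2$. Taking expectations and applying Lemma A.1 completes the proof. ∎

### A.2 Proof of Theorem 3.1(a)

**Upper bound.** Sending all local Hessians costs $O(kd^2\log N)$ bits and, together with $\bar u$, determines $\ell$ to within $o(1)$ on $\mathbb B$. Alternatively, run Algorithm 1 with accuracy $\eta/2$, and abort if it uses more than $4/\eta$ times its expected number of bits. Since $\mathbb EF^2\le Cd^2/n$ and $N\le d^2$, the cheaper of these two protocols gives the claim.

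**Lower bound.** The first lemma limits how well a protocol can align its output with a sum of private inputs. Its exponent is $B/k$, where a union bound would give $B$.

**Lemma A.4.** *Let $k\ge2$, let $Z_1,\dots,Z_k$ be independent standard Gaussian vectors, and let $S=\sum_jA_jZ_j$ with $\|A_j\|\le s$. Suppose that a unit vector $v=v(Z_1,\dots,Z_k)$ is constant on each cell of a partition into at most $2^B$ rectangles. Then for all $x>0$,*
$$\mathbb P(\langle v,S\rangle\ge x)\le2^{B/k}\exp\Big(-\frac{x^2}{4ks^2}\Big).$$

Split the coordinates into blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, writing $X_j=(X_j',X_j'')$ and $\omega=(\omega',\omega'')$. For a set $J$ of machines, let
$$Y_J=\sum_{j\in J}X_j'^TX_j''.$$
Split the machines into groups $J_1,J_2$, each of size at least $k/3$. Call a unit vector $\omega$ *deficient for $J$* if
$$\omega'^TY_J\omega''\le-d/200\qquad\text{and}\qquad\|Y_J\|\le6\sqrt{Nd}.$$
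Call it *deficient* if it is deficient for both groups.

Put $\epsilon=(1-\eta)/5$ and $\Delta=2\kappa(\sqrt d+d^2/N)$, where $\kappa=\kappa(\epsilon)\ge1$ is sufficiently large.

**Lemma A.5.** *For every prior, with probability at least $1-\epsilon-o(1)$, the vector $u^*-\bar u$ has squared length at most $d+\Delta/2$ and its direction is deficient.*

**Lemma A.6.** *There is an absolute constant $c_1>0$ with the following property. Suppose that $N\le c_1d^2/\log d$ and $\Delta\le c_1\sqrt{d^3/N}$. Give the machines a public list of at most $e^\Delta$ i.i.d. uniform unit vectors, independent of $X$. Then any protocol on the inputs $X_1,\dots,X_k$ that uses at most $c_1kd^4/(N\Delta)$ bits ends by naming a deficient list element with probability $o(1)$.*

The hypotheses of Lemma A.6 hold when $C_0$ is large and the constant $c$ in the theorem is small.

Let $\mathcal C$ be a Poisson process on $\mathbb R^d$ with intensity
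$$\Lambda=\phi_I(0)\,e^{-d/2+\kappa\sqrt d}.$$
Under $\mathbb P_1$, draw $u^*$ uniformly from $\mathcal C\cap\mathcal U$, which is nonempty with high probability. Under $\mathbb P_0$, draw $u^*$ from the flat prior, independently of $\mathcal C$. In both cases, generate $D$ from $u^*$.

**Lemma A.7.** *The laws of $(\mathcal C,D)$ under $\mathbb P_0$ and $\mathbb P_1$ are within $2\epsilon+o(1)$ in total variation.*

Suppose that every prior that is uniform on a finite set has a $B$-bit sampler with error $\eta$. We may choose the sampler measurably in $\mathcal C$, at the price of an extra error $\epsilon$. To see this, regard the output as the label of a point. The joint law of the true label and the data is continuous in total variation as the points move. So each sampler works on a neighborhood of its configuration, and countably many neighborhoods cover all configurations.

Let $\mathcal E$ be the event that the output $\widetilde u$ lies in $\mathcal C$, that $\|\widetilde u-\bar u\|^2\le d+\Delta/2$, and that $\widetilde u-\bar u$ has a deficient direction. Lemmas A.5 and A.7 give
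$$\mathbb P_0(\mathcal E)\ge1-\eta-4\epsilon-o(1)=\epsilon-o(1). \tag{7}$$

Under $\mathbb P_0$, translation invariance shows that $\mathcal C_0=\mathcal C-\bar u$ is a Poisson process independent of $(u^*,D)$. Form a list from the directions of its points of squared length at most $d+\Delta/2$. These directions are i.i.d. uniform. A ball of radius $R$ has volume at most $(eR^2/d)^{d/2}/\phi_I(0)$, so the expected size of the list is at most $e^{\kappa\sqrt d+\Delta/4}$. Its size is therefore at most $e^\Delta$ with high probability.

Now regard $\mathcal C_0$, $u^*$ and the noise vectors as public coins. Machines holding only $X_1,\dots,X_k$ can then generate their responses, compute $\bar u$, run the sampler for $\mathcal C=\bar u+\mathcal C_0$, and name the selected list element. This uses $B+O(kd\log^2N+\Delta)$ bits. By (7) and Lemma A.6,
$$B+O(kd\log^2N+\Delta)\ \ge\ \frac{c_1kd^4}{N\Delta}\ \ge\ \frac{c_1}{4\kappa}\,kd^2\min\Big\{1,\frac{d^{3/2}}N\Big\}.$$
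The right side is at least a constant times $kd^{3/2}$, so the $O(\cdot)$ term is negligible. ∎

### A.3 Proof of Theorem 3.1(b)

**Upper bound.** We use importance resampling, analyzed as in Chatterjee and Diaconis (2018). With public coins, draw $d$ proposals from $\widetilde\rho(du)\propto\phi_I(u-\bar u)\pi(du)$ on $\mathbb B$. Each machine reports its log-likelihood at each proposal, using $O(kd\log N)$ bits in total. Select a proposal with probability proportional to $f=d\rho^\circ/d\widetilde\rho$. By (5) and truncation of $f$ at $\sqrt d$, the error is at most
$$2\rho^\circ(f>\sqrt d)+d^{-1/4}+o(1).$$

Let $p_A=\pi*\phi_A$. When $u^*\in\mathbb B$ and $\rho(\mathbb B)\ge1/2$,
$$f(u^*)\le C\,\frac{\phi_H(z)}{\phi_I(z)}\cdot\frac{p_I(\widehat u)}{p_H(\widehat u)}.$$
Given a design with $\frac12I\preceq H\preceq2I$, the second ratio has mean 1. The logarithm of the first has mean and variance at most $C\|H-I\|_F^2$, and $\mathbb E\|H-I\|_F^2\le2d^2/N$. Markov's inequality gives
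$$\mathbb P\big(f(u^*)>\sqrt d\big)\le \frac{C(1+d^2/N)}{\log d}+o(1),$$
with an absolute constant $C$. Since $u^*$ has law $\rho$ given $D$, this proves the upper bound.

**Lower bound.** This argument applies to every $N$ in Assumption B. Let $u^*$ be uniform on $\{\pm\gamma\}^d$ with $\gamma=1/50$, and set $S=N^{-1/2}\sum_{j\ge2}X_j^Ty_j$. With high probability, $\langle u^*,S\rangle\ge\gamma^2d/3$. So a sampler returns $\widetilde u\in\{\pm\gamma\}^d$ satisfying this inequality with probability at least $1-\eta-o(1)$.

Condition on a design with $\max_j\|X_j\|\le3\sqrt n$ and $\|H\|\le2$, and compare with the law under which $y_j=\varepsilon_j$ for all $j$. Under that law, Lemma A.4, applied conditionally on $y_1$ and the coins, bounds the same probability by $2^{B/k}e^{-\gamma^2d/324}$.

The likelihood ratio has second moment $\mathbb Ee^{u_1^THu_2}\le e^{2\gamma^4d}$, where $u_1,u_2$ are independent draws from the prior. By Cauchy–Schwarz,
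$$(1-\eta-o(1))^2\le2^{B/k}\exp\big(-\gamma^2d/324+2\gamma^4d\big).$$
Hence $B\ge ckd$. ∎

### A.4 Proof of Theorem 3.3

**Upper bounds.** Let $\widetilde H$ be the average Hessian of the first $k'=\min\{k,\lceil Cd^2/n\rceil\}$ machines. Use it in place of $H_1$ in (2), with center $\bar u$, and restrict to $\mathbb B$. This costs $O((k'-1)d^2\log N)$ extra bits. When $n\ge Cd^2$ we have $k'=1$, and the surrogate is CSL.

Given the design, compare the joint laws of $(u^*,\widehat u)$ under the noise laws $\mathcal N(0,H^{-1})$ and $\mathcal N(0,\widetilde H^{-1})$. By Pinsker's inequality their distance is $O(\|\widetilde H-H\|_F)$. The expected distance between the two posteriors is at most twice this. Replacing $\widehat u$ by $\bar u$, rounding, and restricting to $\mathbb B$ change the bound by at most a constant factor and $o(1)$. Finally, $\mathbb E\|\widetilde H-H\|_F^2=O(d^2/(k'n))$, and $\widetilde H=H$ if $k'=k$.

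**Lower bounds.** Section A.3 gives $\mathsf L_\eta\ge ckd$. For the other term, apply the surrogate to the flat prior. With probability at least $0.99-o(1)$, the surrogate posterior is within $0.1+o(1)$ of $\mathcal N(\widehat u,H^{-1})$.

Let $\mathcal M_1$ choose a Gaussian within distance $0.2$ of the surrogate posterior, with precision $\frac12I\preceq\widehat H\preceq2I$. The two Gaussians then have Hellinger affinity at least $0.6$. The explicit formula bounds their affinity by $\exp(-c\|\widehat H-H\|_F^2)$. Thus, for an absolute constant $C_4$,
$$\mathbb P(\|\widehat H-H\|_F\le C_4)\ge0.99-o(1). \tag{8}$$

*Case $N\le c_2d^2$, with $c_2$ small.* Take $\Sigma=I$ and $J=\{2,\dots,k\}$. By (8), $\mathcal M_1$ knows $Y_J$ to Frobenius error $C_4N$, while $\|Y_J\|_F^2\ge Nd^2/10$ with high probability. Normalizing its estimate gives a matrix $v$ with $\|v\|_F=1$ and $\langle v,Y_J\rangle\ge d\sqrt N/4$.

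Condition on the parameter, the noise, the coins, and all of $X$ except $(X_j'')_{j\ge2}$. Lemma A.4 with $s=3\sqrt n$ gives $B\ge ckd^2$.

*Case $N>c_2d^2$.* We use the Fisher information method of Barnes et al. (2020). Let $X_j''=X_j'\Gamma+Z_j$, where $X_j'$ and $Z_j$ have i.i.d. standard normal entries. The off-diagonal block of $\Sigma$ is then $\Gamma$, which has $p\asymp d^2$ entries. Draw these independently from the squared-cosine density on $[-\gamma,\gamma]$, whose Fisher information is at most $10/\gamma^2$. Take $\gamma=C_5/d$, so that Assumption A holds with high probability.

By Markov's inequality, $\|H-\Sigma\|_F\le C$ with probability $0.999-o(1)$. Clipping the entries of $\widehat H$ therefore gives an estimator with
$$\mathbb E\|\widehat\Gamma-\Gamma\|_F^2\le C+4p\gamma^2(0.011+o(1))\le p\gamma^2/20,$$
provided $C_5$ is large.

Condition on the parameter, the noise, the coins and the matrices $X_j'$, on the event $\max_j\|X_j'\|\le3\sqrt n$. Let $\mathcal I$ be the expected trace of the Fisher information about $\Gamma$ in the board together with the data of $\mathcal M_1$. The van Trees inequality bounds the risk below by $p/(10/\gamma^2+\mathcal I/p)$. Hence $\mathcal I\ge cp/\gamma^2\ge cd^4$.

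On the other hand, the data of $\mathcal M_1$ contribute at most $9np$ to $\mathcal I$. Given those data, the score on a rectangle $\prod_jR_j$ is $\sum_{j\ge2}X_j'^T\mathbb E[Z_j\mid R_j]$. Its terms are uncorrelated, because the machines are independent both unconditionally and given the rectangle. Also $\|\mathbb E[Z_j\mid R_j]\|_F^2\le2\log(1/\mathbb P(R_j))$, and the board has entropy at most $B\log2$. Thus
$$\mathcal I\le9np+18nB .$$
If $n\le cd^2$, it follows that $B\ge cd^4/n$. ∎

## Appendix B. Proofs of the auxiliary results

### B.1 Proof of Lemma A.1

Since $\mathbb E\rho(\mathcal S^c)=\mathbb P(u^*\notin\mathcal S)$, we may fix $u^*$ and argue over $z\sim\mathcal N(0,H^{-1})$. Let $\nu_z$ be the posterior law of $w=u-u^*$, conditioned on $\|w\|\le6\sqrt d$. Then $\nu_z(dw)\propto e^{\langle Hz,w\rangle}\nu_0(dw)$. Put $V_0=d^{3/2}/\epsilon^2$.

Fix $z$ with $\|z\|\le2\sqrt d$, which holds with high probability. Define
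$$f(s)=\log\int e^{\langle Hz+sz,w\rangle}\nu_0(dw).$$
The derivative $f'$ is nondecreasing and $|f'|\le12d$. By the weak-type Hardy–Littlewood maximal inequality, the set of $s$ for which
$$\sup_{h\ne0}\frac{|f'(s+h)-f'(s)|}{|h|}>V_0$$
has Lebesgue measure at most $Cd/V_0$.

Draw $s$ uniformly from $[0,\epsilon/\sqrt d]$. With probability at least $1-C\epsilon$,
$$f(s+h)-f(s)-hf'(s)\le V_0h^2/2\qquad\text{for all }h.$$
Put $z_s=(I+sH^{-1})z$, so that $Hz_s=Hz+sz$. The display says that $\langle z,w\rangle$ is sub-Gaussian about its mean under $\nu_{z_s}$, with variance proxy $V_0$. Since $|\langle z_s-z,w\rangle|\le24\sqrt d$, the same holds for $\langle z_s,w\rangle$, with proxy $CV_0$.

For each $s$, Pinsker's inequality shows that the laws of $z_s$ and $z$ are within $Cs\sqrt d\le C\epsilon$ in total variation. Hence, with probability at least $1-C\epsilon-o(1)$, the variable $\langle z,w\rangle$ has variance proxy $CV_0$ under $\nu_z$ itself.

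With high probability, $u^*\in\mathbb B$ and $\rho(\mathbb B)\ge1/2$. In that case the law of $u-u^*$ under $\rho^\circ$ is at most $2\nu_z$, so $\|z\|_*^2\le CV_0$. Finally, $\|\bar u-\widehat u\|_*\le C$. Therefore $u^*\in\mathcal S$ if $C_1$ is large. ∎

### B.2 Proof of Lemma A.2

Expectations here are under $\bar\rho$ or $\bar\rho^{\otimes2}$, and tensors carry the Euclidean norm. By (6), for $1\le i\le p$,
$$\|\mathbb E\delta^{\otimes i}\|^2=\mathbb E\langle\delta_1,\delta_2\rangle^i\le(CpV)^{i/2}.$$
Expanding the tensor power gives $\|\mathbb E(\delta-b)^{\otimes p}\|\le(\|b\|+(CpV)^{1/4})^p$. With $p=2q$, this yields
$$\mathbb E\langle\delta_1-b,\delta_2-b\rangle^{2q}\le(16\|b\|^4)^q+(CqV)^q .$$
Multiply by $s^q/q!$, use $q^q\le e^qq!$, and sum over $q\ge1$. ∎

### B.3 Proof of Lemma A.3

Drop the subscript $r$. Put $b=c-m$, $v=\delta-b$ and $x=\tau^2\beta^2+t$, so that $\lambda^2V=x$. Up to an additive constant and a uniform rounding error of $1/d$,
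$$\Psi(a)=\log\int e^{-\lambda\langle a,a_0+\delta\rangle}\xi\,d\rho^\circ+\frac\lambda2\|a\|^2 .$$
With or without rounding, this function is $\lambda$-strongly convex. It therefore suffices to prove $\Psi(a_0)-\min\Psi\le Cx$, since the minimizer is then within squared distance $Cx/\lambda=C\sqrt{Vx}$ of $a_0$.

**The value at $a_0$.** By (4) and (6),
$$\mathbb E_G\int e^{-\lambda\langle a_0,\delta\rangle}\xi\,d\rho^\circ\le4e^{\lambda^2V}.$$
Markov's inequality gives, with probability at least $1-e^{-t}$,
$$\Psi(a_0)\le-\tfrac\lambda2\|a_0\|^2+Cx. \tag{9}$$

**The minimum.** We adapt Talagrand's combination of the second moment method with concentration; see Carmona and Hu (2002). Define
$$Z(G)=\int\xi\,d\bar\rho,\qquad \mu_G=\frac{\xi\bar\rho}{Z(G)},\qquad W=\langle\delta_1,\delta_2\rangle^2+\langle a_0,\delta_1\rangle^2 .$$
By (4), (6), Lemma A.2 and Cauchy–Schwarz,
$$\mathbb EZ=1,\qquad \mathbb EZ^2\le\mathbb E\Big[Z^2\int e^{W/16V}d\mu_G^{\otimes2}\Big]\le e^{Cx}.$$

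The Paley–Zygmund inequality gives $\mathbb P(Z\ge1/2)\ge e^{-Cx}/4$. Markov's inequality, followed by Jensen's, then gives a set $\mathcal G$ of probability at least $e^{-Cx}/8$ on which
$$Z\ge\tfrac12,\qquad \int W\,d\mu_G^{\otimes2}\le q^2,\qquad\text{where }q=C'\sqrt{Vx}.$$

By Gaussian concentration, with probability at least $1-e^{-t}$ there is $G_0\in\mathcal G$ with $\|G-G_0\|_F\le C\sqrt x$. The measure $\mu=\mu_{G_0}$ satisfies
$$\|\mathbb E_\mu\delta\|^2\le q,\qquad |\langle a_0,\mathbb E_\mu\delta\rangle|\le q,\qquad \|\mathbb E_\mu vv^T\|_F\le2q+2\beta .$$
Since $\tau(q+\beta)\le C\sqrt x$ and $\bar\rho\le2\rho^\circ$,
$$\mathbb E_\mu\log\xi-\mathrm{KL}(\mu\|\rho^\circ)\ \ge\ \log Z(G_0)-\log2+\tau\langle G-G_0,\mathbb E_\mu vv^T\rangle\ \ge\ -Cx .$$

The Gibbs variational inequality now gives, for every $a$,
$$\Psi(a)\ge-Cx-\tfrac\lambda2\|a_0+\mathbb E_\mu\delta\|^2\ge-\tfrac\lambda2\|a_0\|^2-Cx-\tfrac32\lambda q .$$
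As $\lambda q\le Cx$, this and (9) prove the lemma. ∎

### B.4 Proof of Lemma A.4

By scaling, take $s=1$, and put $r=1/k$. We use the following case of the reverse hypercontractive inequality of Borell (1982). For independent standard Gaussian vectors $g,Z$ and any measurable set $R$,
$$\mathbb E\log\mathbb P\big(\sqrt r\,g+\sqrt{1-r}\,Z\in R\mid g\big)\ge\frac{\log\mathbb P(Z\in R)}{1-r}. \tag{10}$$

Let $g_j=A_j^Tg+(I-A_j^TA_j)^{1/2}g_j^0$, where $g,g_1^0,\dots,g_k^0$ are new independent standard Gaussian vectors. Each $g_j$ is standard Gaussian. Let $Q$ be the joint law of $(\sqrt r\,g_j+\sqrt{1-r}\,Z_j)_{j\le k}$.

Fix a rectangle $R=\prod_jR_j$ of positive probability and a vector $h$. Shift $g$ by $h$, apply Jensen's inequality, and use (10) for each $j$. This gives
$$\log Q(R)\ge-\frac{\|h\|^2}2+\frac1{1-r}\sum_j\log\mathbb P\big(Z_j+\sqrt r\,A_j^Th\in R_j\big).$$
By the Gaussian shift formula, the product of the probabilities on the right is at least $e^{-\|h\|^2/2}\,\mathbb E[1_Re^{\sqrt r\langle h,S\rangle}]$. Hence
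$$\mathbb E\big[1_Re^{\sqrt r\langle h,S\rangle}\big]\le e^{\|h\|^2}Q(R)^{1-r}.$$

On each cell of the partition take $h=\lambda\sqrt k\,v$. Since $\sum_RQ(R)=1$, Hölder's inequality gives $\sum_RQ(R)^{1-r}\le2^{Br}$. Therefore
$$\mathbb Ee^{\lambda\langle v,S\rangle}\le2^{B/k}e^{k\lambda^2}.$$
Markov's inequality with $\lambda=x/(2k)$ finishes the proof. ∎

### B.5 Proof of Lemma A.5

Replacing $\bar u$ by $\widehat u$ has a negligible effect on the bounds below, so we study $z$. Its squared norm has the Hotelling law $N\chi^2_d/\chi^2_{N-d+1}$, with independent numerator and denominator. Chebyshev's inequality gives the length bound for large $\kappa$.

With high probability, the following hold, for $J=J_1,J_2$:
$$\tfrac12I\preceq H\preceq2I,\qquad \|z\|^2\le3d,\qquad \|Y_J\|\le6\sqrt{Nd},\qquad d^2/5\le N\|H_{12}\|_F^2\le d^2 .$$
Here double subscripts denote blocks. The block identity $(H^{-1})_{21}=-(H^{-1})_{22}H_{21}H_{11}^{-1}$ gives
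$$\mathbb E[Nz'^TH_{12}z''\mid X]=N\operatorname{tr}\big(H_{12}(H^{-1})_{21}\big)\le-\tfrac N4\|H_{12}\|_F^2\le-d^2/20 .$$
The conditional standard deviation is $O(d\sqrt N)=o(d^2)$.

Next write $X=U(NH)^{1/2}$. The matrix $U$ is uniformly distributed among matrices with orthonormal columns, and is independent of $(H,z)$. For a unit vector $a$, the squared norm of the entries of $Ua$ held by $J$ is a beta variable with mean $|J|/k$ and variance at most $1/N$. By polarization,
$$z'^TY_Jz''=\frac{|J|}k\,Nz'^TH_{12}z''+O_P(d\sqrt N)\le-d^2/60+o_P(d^2).$$
Dividing by $\|z\|^2\le3d$ proves deficiency. ∎

### B.6 Proof of Lemma A.6

Write $\omega_a$ for the list elements, and put $K=\lceil d^2/\Delta\rceil\le d^2$. Since $\Delta\ge d^2/N$ and $k\le d$, the protocol uses $B\le d^3$ bits.

**Step 1: a property of the list.** With high probability, for every set $\mathcal A$ of $K$ labels,
$$M_{\mathcal A}:=\frac1K\sum_{a\in\mathcal A}\omega_a'\omega_a''^T=M_1+M_2,\qquad \|M_1\|_F\le\frac{20\sqrt\Delta}d,\qquad \|M_2\|_{\rm nuc}\le\frac{20\Delta}d. \tag{11}$$

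To prove this, let $\mathcal K=\{Y:\|Y\|_F\le d/\sqrt\Delta,\ \|Y\|\le d/\Delta\}$. Write a uniform direction as $\omega=g/\|g\|$, with $g$ standard Gaussian. For $Y\in\mathcal K$ with singular values $s_i$, Jensen's inequality gives
$$\mathbb Ee^{\Delta\omega'^TY\omega''/2}\le\mathbb Ee^{\Delta g'^TYg''/2d}=\prod_i\Big(1-\frac{\Delta^2s_i^2}{4d^2}\Big)^{-1/2}\le e^{\Delta/4}.$$
So $\mathbb P(\langle M_{\mathcal A},Y\rangle\ge10)\le e^{-4K\Delta}$ for fixed $\mathcal A$ and $Y$.

There are at most $e^{K\Delta}$ sets $\mathcal A$. The body $\mathcal K$ has a $\frac12$-net, in its own norm, of size at most $5^{d^2/4}\le e^{K\Delta}$. A union bound gives $\sup_{Y\in\mathcal K}\langle M_{\mathcal A},Y\rangle\le20$ for all $\mathcal A$. The polar of $\mathcal K$ is the convex hull of a Frobenius ball and a nuclear-norm ball, which gives (11).

Fix a list satisfying (11), the coins, and matrices $X_j'$ with $\max_j\|X_j'\|\le3\sqrt n$. The remaining inputs $X_j''$ are independent standard Gaussian matrices.

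**Step 2: no protocol finds $K$ directions for one group.** Fix $J\in\{J_1,J_2\}$, and suppose that a $B$-bit protocol selects a set $\mathcal A$ of $K$ labels. If all of them are deficient for $J$, then $\langle M_{\mathcal A},Y_J\rangle\le-d/200$. Also, for small $c_1$,
$$|\langle M_2,Y_J\rangle|\le120\Delta\sqrt{N/d}\le d/400 .$$
It follows that
$$\Big\langle-\frac{M_1}{\|M_1\|_F},\,Y_J\Big\rangle\ge\frac{d^2}{8000\sqrt\Delta}.$$
By Lemma A.4, this has probability at most
$$2^{B/k}e^{-cd^4/(N\Delta)}\le e^{-c_3Kd^2/N}. \tag{12}$$
Here $c_3>0$ is absolute, and (12) holds for all sufficiently small $c_1$.

**Step 3: few directions are plausible at any node.** For a node $w$ of the protocol tree, let $\psi_a^J(w)$ be the conditional probability that $\omega_a$ is deficient for $J$, given that $w$ is reached. Put $\zeta=d^{-10}$ and $L=2K/\zeta$. Call $w$ *crowded for $J$* if at least $L$ labels have $\psi_a^J(w)\ge\zeta$.

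Stop the protocol at the first node that is crowded for $J$, and fix $L$ such labels. The number of them that are deficient for $J$ has conditional mean at least $2K$. It is therefore at least $K$ with probability at least $K/L$. Use public coins to select $K$ of the $L$ labels uniformly at random. Applying (12) to this stopped protocol gives
$$\mathbb P(\text{a node crowded for }J\text{ is reached})\le\frac LK\binom LKe^{-c_3Kd^2/N}\le\frac2\zeta\Big(\frac{2e}\zeta\,e^{-c_3d^2/N}\Big)^K .$$
This is $o(1)$, because $d^2/N\ge c_1^{-1}\log d$ and $c_1$ is small.

**Step 4: the two groups cannot agree on a direction.** Each node is a rectangle, so the two groups are conditionally independent. The conditional probability that $\omega_a$ is deficient is thus
$$\psi_a(w)=\psi_a^{J_1}(w)\,\psi_a^{J_2}(w).$$
If $\psi_a(w)\ge\zeta^2$, one of the factors is at least $\zeta$. At an uncrowded node this happens for at most $2L$ labels. At the root, a Gaussian tail bound gives $\psi_a\le e^{-cd^2/N}<\zeta^2$ for every $a$.

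Call a non-root node *regular* if it is uncrowded and has conditional probability at least $d^{-4}$ given its parent. By Step 3 and $B\le d^3$, with high probability every non-root node that is reached is regular.

Let $w_a$ be the first node on the path with $\psi_a\ge\zeta^2$, if there is one. If $w_a$ is regular, comparison with its parent gives $\psi_a(w_a)\le\zeta^2d^4$. On any path, at most $2LB$ labels have a regular $w_a$. Conditioning on $w_a$ and summing over $a$,
$$\mathbb P(\text{some deficient }\omega_a\text{ has a regular }w_a)\le2LB\,\zeta^2d^4\le4/d .$$

Finally, if the named label $a$ has no node $w_a$, then $\psi_a<\zeta^2$ at the leaf. This case contributes at most $\zeta^2$. The total probability of success is $o(1)$. ∎

### B.7 Proof of Lemma A.7

This is a soft-covering argument in the style of Wyner (1975). Let $p(u\mid D)$ be the posterior density under the flat prior. Since $\Lambda\operatorname{vol}(\mathcal U)\to\infty$, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ on $(\mathcal C,D)$ equals $(1+o_P(1))R$, where
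$$R=\Lambda^{-1}\sum_{u\in\mathcal C\cap\mathcal U}p(u\mid D).$$

Under $\mathbb P_0$, with high probability,
$$\log p(u^*\mid D)\le\log\big(2\phi_I(0)\big)+\tfrac12\log\det H-\tfrac12z^THz .$$
Here $z^THz\sim\chi^2_d$, and $\log\det H\le\operatorname{tr}H-d=O_P(1)$. For large $\kappa$, therefore,
$$\mathbb P_0\big(p(u^*\mid D)>\Lambda/d\big)\le\epsilon+o(1).$$

Split the sum defining $R$ according to whether $p(u\mid D)>\Lambda/d$. The large terms have total mean at most $\epsilon+o(1)$. Given $D$, the sum of the remaining terms has variance at most $1/d$. Since $\mathbb E_0[R\mid D]=1$, we obtain $\mathbb E_0|R-1|\le2\epsilon+o(1)$.

The total variation distance is the mean under $\mathbb P_0$ of the positive part of one minus the likelihood ratio, so the lemma follows. ∎
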